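# Learning Kernels with Random Fourier Features: A Sharp Threshold for Universal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha and Duchi learn a kernel by reweighting $N$ random features to maximize their alignment with the labels, within a $\chi^2$ ball of radius $\rho$. They prove that the alignment converges to its optimum. We ask when the resulting predictor is consistent, for Fourier features with random phases, fixed $\rho$, and $N$ subexponential in the sample size. For least squares and logistic regression with a slowly growing norm bound, the predictor is consistent for every distribution if and only if $\rho\le1/2$. For every larger $\rho$ and every $\epsilon>0$, there is a distribution on which a halfspace has error at most $\epsilon$ and the learned classifier has asymptotic error at least $1-\epsilon$. For unimodal densities on the line, we characterize the input tails that permit inconsistency in squared loss. Alignment can also be costly when it is consistent. For the Laplace kernel, Laplace inputs and labels $\operatorname{sign}(x)$, the best squared error in the span of the retained features is $O(N^{-1/2})$ for $\rho<5/4$ and $(2+o(1))/\log N$ for $\rho>5/4$.

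## 1 Introduction

Random Fourier features [14] replace a kernel machine by a linear model. For the Gaussian and Laplace kernels, enough features approximate any regression function under any input distribution. A poor choice of kernel may therefore slow learning, but it cannot prevent it.

Sinha and Duchi [16] add a selection stage. They draw many features, reweight them to maximize kernel alignment under a divergence constraint, and train on those with nonzero weight. They show that the learned kernel has asymptotically optimal alignment, and they bound the gap between training and test error. As they point out, the first guarantee says little about prediction. The second does not control approximation error.

We determine how far these guarantees extend to the risk itself. For each power divergence in [16] there is an explicit radius, independent of the dimension and the base kernel, up to which the procedure is universally consistent. Beyond this radius, the supremum over distributions of its asymptotic excess classification error jumps from zero to one.

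The failure comes from the sparsity of the weights. If the inputs have a density, then once the radius is large enough to discard a positive fraction of the features, all high frequencies are discarded. What the remaining band can approximate depends on the tails of the inputs. We find the exact order of the resulting squared error for a step function under every density proportional to $e^{-|x|^\beta}$.

### 1.1 Related work

Kernel alignment is due to Cristianini et al. [7]. Cortes et al. [6] show that high centered alignment implies the existence of a good predictor. Following [16], Letarte et al. [9] give PAC-Bayesian bounds for the alignment, and Li et al. [10] prove alignment consistency and generalization bounds for learned spectral distributions. Shahrampour et al. [15] select features by their correlation with the labels and relate this score to the spectrum of the best model in a class. To our knowledge, no earlier work decides whether alignment over a divergence ball preserves Bayes consistency. Bullins et al. [5] observe that the initial sample may contain no informative features. In our examples the needed features are sampled and then discarded.

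Band-limited kernels can be universal on compact sets without being universal on $\mathbb R^d$ [17]. Completeness of a band of exponentials in a weighted space is a classical subject, going back to Krein, Levinson and Beurling [4, 8]. Our Theorem 2 applies that theory to the band that alignment selects, and Lemma 3 is a standard form of Krein's argument.

The scales $\log N$ and $N^{1-1/\beta}$ in Theorem 3 are familiar from weighted approximation by polynomials of degree $N$ [3, 11]. We obtain them for spans of random features, with the exact constant at $\beta=1$. The upper bound uses the classical principle that a function with many zeros and controlled growth must be small [13]. An additional argument is needed because each frequency comes with only one phase.

Convex losses can produce very poor classifiers over a misspecified linear class [2]. In Theorem 1 the initial class is universal, and the selection stage creates the misspecification.

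## 2 Setting and approach

We observe $n$ independent copies $(x^i,y^i)$ of $(X,Y)\sim P$ on $\mathbb R^d\times\{-1,1\}$, and we write $m(x)=\mathbb E[Y\mid X=x]$. The features are
$$\phi(x,\omega)=\cos(w^Tx+b),\qquad \omega=(w,b)\sim P_0:=\nu\times\mathsf{Uni}(0,2\pi),$$
where $\nu$ has a continuous, strictly positive density on $\mathbb R^d$. This covers the Gaussian, Laplace and Matérn kernels.

Fix $k\ge2$ and $\rho>0$. The first stage of [16] draws $\omega^1,\dots,\omega^N$ independently from $P_0$ and computes a solution $\widehat q$ of
$$\underset{q\ge0,\ \sum_jq_j=1}{\text{maximize}}\ \ \sum_{j=1}^Nq_j\widehat v_j\quad\text{subject to}\quad\frac1N\sum_{j=1}^N(Nq_j)^k\le1+\rho,\tag{1}$$
where $\widehat v_j=\big(\frac1n\sum_iy^i\phi(x^i,\omega^j)\big)^2$. The case $k=2$ is the $\chi^2$ ball.

The second stage returns a minimizer $\widehat h$ of the empirical loss over
$$\Big\{\sum_j\alpha_j\sqrt{\widehat q_j}\,\phi(\cdot,\omega^j):\ \|\alpha\|_2\le B\Big\}.\tag{2}$$
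We consider the two losses used for this stage in [16], the squared loss $(h-y)^2$ and the logistic loss $\log(1+e^{-yh})$. We write $R(h)$ for the expected loss.

Throughout, $P,\nu,k,\rho$ are fixed as $n\to\infty$, and we assume
$$N\to\infty,\quad\log N=o(n),\quad B\to\infty,\quad B=\begin{cases}o(n^{1/2})&\text{for the logistic loss,}\\o(n^{1/4})&\text{for the squared loss.}\end{cases}\tag{3}$$
The abbreviation w.h.p. means with probability tending to one. The procedure is *consistent* if $R(\widehat h)$ converges in probability to the infimum of $R$ over all measurable functions. For both losses, this implies that the error of $\operatorname{sign}\widehat h$ converges to the Bayes error [1].

To study the first stage alone, define
$$\widehat V=\operatorname{span}\{\phi(\cdot,\omega^j):\widehat q_j>0\},\qquad\mathcal E_N=\inf_{h\in\widehat V}\mathbb E_X\big(h(X)-m(X)\big)^2.$$
Every linear model on the retained features has excess squared risk at least $\mathcal E_N$, however it is trained. Results about $\mathcal E_N$ do not involve $B$.

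For $S\subset\mathbb R^d$, let $\mathcal T(S)$ be the real span of the features with $w\in S$ and arbitrary phase. We abbreviate $\mathcal T_\Omega=\mathcal T(\{\|w\|_2\le\Omega\})$. The letters $c,C$ denote positive constants that do not depend on $n$ or $N$ and may change between uses.

### 2.1 Solving problem (1) in the limit

Let $F(w)=\mathbb E[Ye^{iw^TX}]$. If $F\equiv0$, then $m=0$ and there is nothing to learn. We exclude this case except in Theorem 1(a). The population score of a feature is the continuous function
$$v(w,b)=\big(\mathbb E[Y\phi(X,\omega)]\big)^2=|F(w)|^2\cos^2\big(b+\arg F(w)\big).$$
Put $s=1/(k-1)$, so that $sk=s+1$. For $\eta<\sup v$, define
$$\Gamma(\eta)=\frac{\mathbb E_{P_0}[v-\eta]_+^{s+1}}{\big(\mathbb E_{P_0}[v-\eta]_+^s\big)^k}.$$
Problem (1) is solved by thresholding the scores [16, Section 2.1]. Lemma 1 below shows that the limiting threshold is the unique solution $\eta_*$ of $\Gamma(\eta_*)=1+\rho$. It changes sign at the *critical radius* $\rho_c(P):=\Gamma(0)-1$. Integrating over the phase gives
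$$1+\rho_c(P)=(1+\rho_k)\frac{\mathbb E_\nu|F|^{2s+2}}{(\mathbb E_\nu|F|^{2s})^k},\qquad\text{where}\quad\rho_k:=\frac{\mathbb E|\cos b|^{2s+2}}{(\mathbb E|\cos b|^{2s})^k}-1.\tag{4}$$
By Jensen's inequality, $\rho_c(P)\ge\rho_k$, with equality only if $|F|$ is constant. In particular,
$$\rho_2=\frac12,\qquad\rho_3=\frac{\pi^2}6-1.$$

## 3 Consistency and approximation guarantees

**Consistency.** We first identify the retained features and then the functions with which the second stage can compete. The proofs of Lemma 1, Lemma 2 and Theorem 1 are in Sections A.1, A.2 and A.3.

**Lemma 1** (Retained features). *The function $\Gamma$ is a continuous increasing bijection from $(-\infty,\sup v)$ to $(1,\infty)$. Thus $\eta_*$ is well defined and has the sign of $\rho-\rho_c(P)$. For each $\epsilon>0$ there is $c>0$ such that w.h.p., for all $j$,*
$$v(\omega^j)\le\eta_*-\epsilon\ \Rightarrow\ \widehat q_j=0,\qquad v(\omega^j)\ge\eta_*+\epsilon\ \Rightarrow\ \widehat q_j\ge c/N.$$

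If $\rho<\rho_c(P)$, then w.h.p. no feature is discarded. If $\rho>\rho_c(P)$, a positive fraction is discarded. If in addition $X$ has a density, then $F$ vanishes at infinity by the Riemann–Lebesgue lemma, so
$$\widehat V\subset\mathcal T_\Omega\quad\text{w.h.p., for some fixed }\Omega<\infty.\tag{5}$$

**Lemma 2** (Attainable risk). *Let $S$ be the nonempty open set $\{w:|F(w)|^2>\eta_*\}$. For every $h\in\mathcal T(S)$ we have $R(\widehat h)\le R(h)+o_P(1)$. The procedure is therefore consistent whenever $\mathcal T(S)$ is dense in $L^2(P_X)$, and in particular whenever $\rho<\rho_c(P)$.*

Our main result is that universal consistency ends exactly at the smallest possible critical radius.

**Theorem 1.** *Fix $d\ge1$, $k\ge2$, a base distribution $\nu$ as above, and either loss. Assume (3).*

*(a) If $\rho\le\rho_k$, the procedure is consistent for every $P$.*

*(b) If $\rho>\rho_k$, then for every $\epsilon\in(0,1/2)$ there is a distribution $P$ for which the classifier $-\operatorname{sign}(x_1)$ has error at most $\epsilon$, while w.h.p.*
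$$P\big(Y\widehat h(X)<0\big)\ge1-\epsilon.$$
*The same $P$ works for all sequences $N$ and $B$ satisfying (3).*

The experiments of [16] use radii far above $\rho_2$. Their synthetic example, for instance, has $\rho=200$. We next ask which inputs are safe at such radii. For an integrable $p\ge0$ on $\mathbb R$, let
$$J(p)=\int\frac{\log p(x)}{1+x^2}\,dx\in[-\infty,\infty).$$

**Theorem 2.** *Let $d=1$, let $X$ have density $p$, and assume (3).*

*(a) If $p$ is unimodal and $J(p)=-\infty$, the procedure is consistent for every $\rho$ and both losses.*

*(b) Suppose that $J(p)>-\infty$ and that $m$ does not agree almost everywhere with an entire function. For every $\rho>\rho_c(P)$ there is $c>0$ such that $\mathcal E_N\ge c$ w.h.p.*

In case (b), least squares is consistent below $\rho_c(P)$ and inconsistent above it. The same mechanism operates in any dimension. Section A.4 proves Theorem 2 and the following corollary.

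**Corollary 1.** *Let $d\ge1$ and assume (3).*

*(a) If $\mathbb Ee^{a\|X\|_2}<\infty$ for some $a>0$, the procedure is consistent for every $\rho$ and both losses.*

*(b) Suppose that $X$ has a density at least $c\exp(-C\|x\|_2^\beta)$ for some $\beta\in(0,1)$, as every multivariate $t$ distribution does. Suppose also that $Y$ is a function of $X$ and is not almost surely constant. For every $\rho>\rho_c(P)$, the error $\mathcal E_N$ is w.h.p. bounded away from zero.*

**Approximation performance.** Consistency leaves open how many features are needed. We answer this for a step function, with the proof in Section A.5.

**Theorem 3.** *Let $d=1$, let $X$ have density proportional to $e^{-|x|^\beta}$, and let $Y=\operatorname{sign}X$. Let $N\to\infty$ with $\log N=o(n)$. For every $\nu$ as above, every $k\ge2$ and every $\rho>\rho_c(P)$,*
$$\begin{aligned}&c\le\mathcal E_N\le1\ \text{ w.h.p.}&&\text{if }0<\beta<1,\\&\mathcal E_N=\frac{2+o_P(1)}{\log N}&&\text{if }\beta=1,\\&c\le N^{1-1/\beta}\,\mathcal E_N\le C\ \text{ w.h.p.}&&\text{if }\beta>1.\end{aligned}$$
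*The lower bounds hold for the span of any $N$ features with frequencies in a fixed bounded interval, however they are chosen.*

By Hölder's inequality, every feasible point of (1) has at least $N/(1+\rho)^s$ nonzero entries. The rates are therefore unchanged when expressed in the number of retained features. Above the critical radius, neither the rates nor the constant $2$ depend on the base kernel.

## 4 Examples

### 4.1 A distribution on which the classifier is almost always wrong

Both losses have the form $A(h)-\kappa yh$, where $A$ is strictly convex and $A'=\kappa\psi$. For the squared loss, $\kappa=2$ and $\psi(h)=h$. For the logistic loss, $\kappa=1/2$ and $\psi(h)=\tanh(h/2)$. Set
$$h_0(x)=\tfrac12\sin x,\qquad m_0(x)=\psi(h_0(x)).$$
Then $m_0$ is odd, $|m_0|\le1/2$, and $m_0>0$ on $(0,\pi)$.

The distribution in Theorem 1(b) lives on the first coordinate axis. It is the normalized sum of three finite measures, each with its own labels.

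| Component | Density | Conditional mean of $Y$ |
|---|---|---|
| Decoy $\mu_1$ | $1/(2\delta m_0(x))$ on $[1-\delta,1+\delta]$ | $m_0(x)$ |
| Tail $\mu_2$ | $\delta/(\pi(1+x^2))$ on $\mathbb R$ | $m_0(x)+u(x)$ |
| Bulk $\mu_3$ | $\delta/(2\lvert x\rvert)$ on $te^{-M}\le\lvert x\rvert\le t$ | $-\operatorname{sign}x$ |

The parameters $\delta,t\in(0,1/2)$ and the measurable function $u$, with $|u|\le1/2$, are chosen in Section A.3. The bulk has mass $\delta M$, and we take $M$ so that it carries a fraction $1/(1+\epsilon)$ of the total. Thus $M$ does not depend on $t$ or $u$.

The bulk spreads its mass over many scales, so it has little correlation with any one frequency. This is the classical boundedness of the sine integral. The decoy therefore decides which features are retained. The tail prevents a band-limited function of moderate risk from varying quickly near the origin. Finally, $u$ makes $h_0$ the exact risk minimizer within the band, and $h_0$ has the wrong sign on the entire bulk.

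### 4.2 An exponential loss with the Laplace kernel

The kernel $e^{-|x-x'|}$ corresponds to the standard Cauchy distribution $\nu$. Let $X$ have density $\frac12e^{-|x|}$, let $Y=\operatorname{sign}X$, and take $k=2$. Then $F(w)=iw/(1+w^2)$.

Writing $w=\tan\theta$ with $\theta$ uniform gives $|F|=\frac12|\sin2\theta|$. Hence $\mathbb E_\nu|F|^4/(\mathbb E_\nu|F|^2)^2=3/2$, and (4) yields $\rho_c(P)=5/4$.

**Corollary 2.** *In this example, with $N\to\infty$ and $\log N=o(n)$,*
$$\mathcal E_N=O_P(N^{-1/2})\ \text{ if }\rho<\tfrac54,\qquad\mathcal E_N=\frac{2+o_P(1)}{\log N}\ \text{ if }\rho>\tfrac54.$$
*The first bound also holds for plain random features without selection.*

The proof is in Section A.6. The procedure is consistent here for every $\rho$, by Corollary 1(a). Yet squared error $\epsilon$ is attainable with $O(\epsilon^{-2})$ plain features, while it requires $\exp((2+o(1))/\epsilon)$ retained features when $\rho>5/4$.

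## 5 Conclusion

For Fourier features with random phases, under assumption (3), alignment consistency extends to universal consistency of the predictor exactly when $\rho\le\rho_k$. Above a distribution's critical radius, the tails of the inputs can make the selected features exponentially inefficient in squared error, or prevent consistency altogether.

Our results are asymptotic and concern a fixed radius. They do not rule out choosing $\rho$ by validation from a grid that includes a value at most $\rho_k$. The bounds on $\mathcal E_N$ allow arbitrary coefficients but concern squared error, while the classification lower bound uses the norm constraint in (3). The exact threshold for divergences outside the power family remains open.

## A Proofs of major results

We begin with three classical facts and two technical lemmas, all on the real line.

**Poisson's inequality** [8, Chapter III]. For nonreal $z$, let $\Pi_z(x)=|\operatorname{Im}z|/(\pi|x-z|^2)$. This is a probability density bounded by $1/(\pi|\operatorname{Im}z|)$. If $h\in\mathcal T_\Omega$, then $h(z)e^{i\Omega z}$ is bounded in the upper half-plane and $h(z)e^{-i\Omega z}$ is bounded in the lower one. Consequently,
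$$\log|h(z)|\le\Omega|\operatorname{Im}z|+\int\Pi_z(x)\log|h(x)|\,dx.\tag{6}$$

**Levinson's theorem** [8, Chapter VII]. Let $\mu$ be a finite complex measure with $\int_1^\infty t^{-2}\log|\mu|([t,\infty))\,dt=-\infty$. If its Fourier transform vanishes on an interval, then $\mu=0$.

**The Turán–Nazarov inequality** [12]. Let $h$ be a linear combination of at most $K$ exponentials $e^{i\lambda x}$ with real $\lambda$. For an interval $I$ and a subset $E\subset I$ of positive measure,
$$\sup_I|h|\le(C_0|I|/|E|)^{K-1}\sup_E|h|,$$
where $C_0\ge1$ is an absolute constant.

The next two lemmas are proved in Section B.

**Lemma 3.** *Let $p\ge0$ be integrable with $J(p)>-\infty$. For all $\Omega,r>0$ there is $C$ such that every $h\in\mathcal T_\Omega$ satisfies*
$$\sup_{z\in\mathbb C,\ |z|\le r}|h(z)|\le C\int|h|\,p.$$

**Lemma 4.** *For $\tau>0$, let $\sigma_\tau(x)=\frac2\pi\int_0^\tau\frac{\sin(wx)}w\,dw$. Then $\int_{\mathbb R}(\operatorname{sign}-\sigma_\tau)^2=4/(\pi\tau)$. Every entire $H$ with $|H(z)|\le Ce^{\tau|\operatorname{Im}z|}$ satisfies $\int_{\mathbb R}|\operatorname{sign}-H|^2\ge4/(\pi\tau)$.*

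### A.1 Proof of Lemma 1

Let $q_\eta=[v-\eta]_+^s/\mathbb E_{P_0}[v-\eta]_+^s$, so that $\mathbb E_{P_0}q_\eta^k=\Gamma(\eta)$. The exponents $k$ and $s+1$ are conjugate. For any density $q$ with $\mathbb E_{P_0}q^k\le\Gamma(\eta)$, Hölder's inequality gives
$$\mathbb E_{P_0}[qv]\le\eta+\mathbb E_{P_0}\big[q[v-\eta]_+\big]\le\eta+\Gamma(\eta)^{1/k}\big\|[v-\eta]_+\big\|_{s+1},\tag{7}$$
with equality throughout if and only if $q=q_\eta$.

By dominated convergence, $\Gamma$ is continuous and tends to $1$ at $-\infty$. Because the phase is uniform, $v$ has no atom at a positive value. Hölder's inequality also gives $\Gamma(\eta)\ge P_0(v>\eta)^{1-k}$, which therefore tends to infinity as $\eta\uparrow\sup v$.

Suppose $\Gamma(\eta)=\Gamma(\eta')$ with $\eta<\eta'$. Uniqueness in (7) gives $q_\eta=q_{\eta'}$. Then $(v-\eta)/(v-\eta')$, and hence $v$, is almost surely constant on $\{v>\max(\eta',0)\}$. This set has positive measure, which contradicts the absence of atoms. So $\Gamma$ is injective, and is an increasing bijection.

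Hoeffding's inequality, a union bound and $\log N=o(n)$ give
$$\max_j|\widehat v_j-v(\omega^j)|\to0\quad\text{in probability.}$$
Define $\widehat\Gamma$ like $\Gamma$, using the empirical distribution of the $\widehat v_j$. By uniform continuity and the law of large numbers, $\widehat\Gamma(\eta)\to\Gamma(\eta)$ in probability for each $\eta<\sup v$.

We may assume $\epsilon<\min(1,\sup v-\eta_*)$. By the intermediate value theorem, w.h.p. there is $\widehat\eta$ with $|\widehat\eta-\eta_*|<\epsilon/4$ and $\widehat\Gamma(\widehat\eta)=1+\rho$. Applying (7) to the empirical distribution shows that the unique solution of (1) is
$$\widehat q_j=\frac{[\widehat v_j-\widehat\eta]_+^s}{\sum_l[\widehat v_l-\widehat\eta]_+^s}.$$
Also, w.h.p. all scores are within $\epsilon/4$ of their population values. The numerator then vanishes if $v(\omega^j)\le\eta_*-\epsilon$, and is at least $(\epsilon/2)^s$ if $v(\omega^j)\ge\eta_*+\epsilon$. The denominator is at most $N(2+|\eta_*|)^s$. ∎

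### A.2 Proof of Lemma 2

Condition on the sampled features, and consider the union of the classes (2) over all feasible weights. This class does not depend on the training sample. By [16, Lemma 3], its empirical Rademacher complexity is at most $B\sqrt{2(1+\rho)/n}$.

Its members are bounded by $B$. On $[-B,B]$, the logistic loss is $1$-Lipschitz and the squared loss is $2(B+1)$-Lipschitz. Symmetrization, contraction and (3) show that empirical and population risks differ by $o_P(1)$ uniformly over the class. Thus $\widehat h$ minimizes $R$ over (2) up to $o_P(1)$.

Let $U=\{\omega:v(\omega)>\eta_*\}$, an open set. For $w\in S$, the phases $b$ with $(w,b)\in U$ include an interval. Hence the features indexed by $U$ span $\mathcal T(S)$.

Fix $\omega_0\in U$ and $\epsilon>0$. Choose a neighborhood $O$ of $\omega_0$ on which $v-\eta_*$ is bounded below by a positive constant and
$$\|\phi(\cdot,\omega)-\phi(\cdot,\omega_0)\|_{L^2(P_X)}\le\epsilon.$$
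Since $P_0(O)>0$, the number $N_O$ of sampled features in $O$ is w.h.p. at least $cN$. Their average is within $\epsilon$ of $\phi(\cdot,\omega_0)$. By Lemma 1, its coefficients in (2) satisfy
$$\|\alpha\|_2^2=\sum_{j:\,\omega^j\in O}\frac1{N_O^2\widehat q_j}\le C.$$
Because $B\to\infty$, each fixed $h\in\mathcal T(S)$ is w.h.p. approximated to any prescribed accuracy by a member of (2). The risk is continuous on $L^2(P_X)$, which proves the first claim.

By truncation, the infimum of $R$ over $L^2(P_X)$ equals its infimum over all measurable functions. So density of $\mathcal T(S)$ implies consistency. If $\rho<\rho_c(P)$, then $\eta_*<0$ and $S=\mathbb R^d$. The space $\mathcal T(\mathbb R^d)$ is dense because a finite measure is determined by its Fourier transform. ∎

### A.3 Proof of Theorem 1

**Part (a).** If $F\equiv0$, then $h=0$ is optimal and belongs to (2), so the uniform convergence in Section A.2 suffices. If $\rho<\rho_c(P)$, apply Lemma 2. The only remaining case is $\rho=\rho_c(P)=\rho_k$. Here $\eta_*=0$ and $|F|$ is a nonzero constant, so again $S=\mathbb R^d$.

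**Part (b).** Use the distribution of Section 4.1, and let $Z$ be the total mass of the three components. Only the first coordinate of a frequency matters, and we call it $w$. We regard all features as functions on the first axis. The classifier $-\operatorname{sign}x$ is correct on the bulk, so its error is at most $\epsilon$.

*Step 1: the selected band.* Let $\operatorname{Si}(x)=\int_0^x\frac{\sin a}a\,da$. This function is odd and takes values in $[0,2]$ on $[0,\infty)$. The bulk contributes
$$-i\delta\big(\operatorname{Si}(tw)-\operatorname{Si}(te^{-M}w)\big)$$
to $ZF(w)$, which has modulus at most $2\delta$. The tail contributes at most $\delta$ in modulus. Computing the contribution of the decoy, we obtain
$$\Big|ZF(w)-e^{iw}\frac{\sin\delta w}{\delta w}\Big|\le3\delta\qquad\text{for all }w,t,u.\tag{8}$$
As $\delta\to0$, the rescaled score $Z^2v$ therefore converges to $\cos^2(w+b)$ pointwise and boundedly, uniformly in $t$ and $u$. Multiplying all scores by $Z^2$ multiplies the threshold by $Z^2$.

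Let $\Gamma_0$ be the function $\Gamma$ for the score $\cos^2(w+b)$. Since $\Gamma_0(0)=1+\rho_k<1+\rho$, there are $0<\eta_1<\eta_2<1$ with
$$\Gamma_0(\eta_1)<1+\rho<\Gamma_0(\eta_2).$$
By dominated convergence, (8) and the monotonicity in Lemma 1, we can fix $\delta$ so small that, for all $t$ and $u$,
$$32\delta^2<\eta_1<Z^2\eta_*<\eta_2<Z^2|F(1)|^2.$$
It follows that $h_0\in\mathcal T(S)$.

Set $\Omega=\delta^{-2}$. For $|w|>\Omega$, (8) gives $Z^2v\le16\delta^2<\eta_1/2$. For each fixed choice of $t$ and $u$, Lemmas 1 and 2 now give
$$\widehat h\in\mathcal T_\Omega\ \text{ w.h.p.},\qquad R(\widehat h)\le R(h_0)+o_P(1).\tag{9}$$

*Step 2: making $h_0$ optimal in the band.* On $\mathcal T_\Omega$, define the linear functional
$$D(g)=\int\big(m_0(x)+\operatorname{sign}x\big)g(x)\,d\mu_3(x).$$
The factor $m_0+\operatorname{sign}$ is odd and bounded by $2$, and $\mu_3$ is even. We may therefore replace $g$ by $g-g(0)$. Lemma 3 for the Cauchy weight, followed by Cauchy's estimate for the derivative, gives
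$$|D(g)|\le2\delta M\,t\sup_{[-1,1]}|g'|\le C_1t\,\|g\|_{L^1(\mu_2)},$$
where $C_1$ does not depend on $t$ or $u$.

Fix $t<1/2$ with $C_1t\le1/2$. By the Hahn–Banach theorem, $D$ extends to $L^1(\mu_2)$ with norm at most $1/2$. So there is a measurable $u$ with $|u|\le1/2$ such that $D(g)=\int ug\,d\mu_2$ on $\mathcal T_\Omega$. This completes the definition of $P$. For every $g\in\mathcal T_\Omega$,
$$Z\,\mathbb E\big[(m_0(X)-Y)g(X)\big]=-\int ug\,d\mu_2+D(g)=0.\tag{10}$$

*Step 3: the error.* Let $\Delta(a,a_0)=A(a)-A(a_0)-A'(a_0)(a-a_0)\ge0$. For $h\in\mathcal T_\Omega$, apply (10) with $g=h-h_0$ to get
$$R(h)-R(h_0)=\mathbb E\,\Delta\big(h(X),h_0(X)\big).$$
By (9), $\mathbb E_X\Delta(\widehat h(X),h_0(X))\to0$ in probability.

On the support of the bulk, $|h_0|$ is bounded away from zero. At any point there with $\widehat hh_0\le0$, strict convexity gives $\Delta(\widehat h,h_0)\ge\Delta(0,h_0)\ge c$. Such points therefore have $\mu_3$-measure $o_P(1)$. At every other point of the bulk, $\operatorname{sign}\widehat h=\operatorname{sign}x=-Y$. The error is thus at least $1/(1+\epsilon)-o_P(1)$, which exceeds $1-\epsilon$ w.h.p. ∎

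### A.4 Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** A unimodal density either vanishes on a half-line or is bounded below on compact sets. So the integral $J(p)$ diverges at one of the two ends. After a reflection, we may assume that for some $x_0\ge1$, the density is nonincreasing on $[x_0,\infty)$ and $\int_{x_0}^\infty t^{-2}\log p(t)\,dt=-\infty$.

Let $g\in L^2(p)$ be orthogonal to $\mathcal T(S)$. The Fourier transform of $gp$ vanishes on an interval. Put $\chi(x)=\sin(ax)/(ax)$. Multiplication by $\chi$ averages the transform over windows of length $2a$, so for small $a$ the transform of $g\chi p$ still vanishes on an interval. For $t\ge x_0$, the Cauchy–Schwarz inequality gives
$$\int_t^\infty|g\chi|\,p\le\|g\|_{L^2(p)}\,\|\chi\|_{L^2(\mathbb R)}\sqrt{p(t)}.$$
Levinson's theorem yields $g\chi p=0$, so $g=0$ in $L^2(p)$. Thus $\mathcal T(S)$ is dense, and Lemma 2 applies.

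**Theorem 2(b).** By (5), it suffices to show that $m$ is outside the closure of $\mathcal T_\Omega$ in $L^2(p)$. If $h_l\in\mathcal T_\Omega$ converge to $m$, they form a Cauchy sequence in $L^1(p)$. By Lemma 3 they converge locally uniformly on $\mathbb C$ to an entire function. Since $p>0$ almost everywhere, this function equals $m$ almost everywhere, contrary to the hypothesis.

**Corollary 1(a).** For $g\in L^2(P_X)$, the exponential moment makes $w\mapsto\mathbb E[g(X)e^{iw^TX}]$ real analytic on $\mathbb R^d$. If it vanishes on the open set $S$, it vanishes everywhere and $g=0$. Lemma 2 applies.

**Corollary 1(b).** Suppose $m$ lies in the closure of $\mathcal T_\Omega$, and choose $h_l\in\mathcal T_\Omega$ with $\sum_l\|h_l-m\|_{L^2(P_X)}^2<\infty$. By Fubini's theorem, on almost every line parallel to a coordinate axis, the restricted density is integrable and $h_l\to m$ in the corresponding weighted $L^2$ space. The restricted density has $J>-\infty$ because $\beta<1$.

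As in Theorem 2(b), $m$ agrees almost everywhere on each such line with an entire function. Since $m=\pm1$, that function is constant. All weak partial derivatives of $m$ therefore vanish, so $m$ is almost everywhere constant. This contradiction and (5) complete the proof. ∎

### A.5 Proof of Theorem 3

For $\beta<1$, the lower bound follows from the proof of Theorem 2(b), and $h=0$ gives the upper bound. Now let $\beta\ge1$, write $p(x)=p_0e^{-|x|^\beta}$, and set
$$\Lambda=\begin{cases}\pi^{-1}\log N&\text{if }\beta=1,\\N^{1-1/\beta}&\text{if }\beta>1.\end{cases}$$

**Lower bound.** Fix $\Omega$. Suppose that along a sequence $N\to\infty$ there are $h_N\in\mathcal T_\Omega$, each a combination of at most $N$ features, with
$$\|h_N-\operatorname{sign}\|_{L^2(p)}^2\le Q/\Lambda\tag{11}$$
for a constant $Q$. We show that $Q\ge4p_0/(\pi\tau)$, where $\tau$ does not depend on $Q$, and $\tau=1$ if $\beta=1$. Together with (5), this proves both lower bounds. In particular, for $\beta=1$ we have $p_0=1/2$ and $4p_0/(\pi\Lambda)=2/\log N$.

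Let $L=N^{1/\beta}$. For large $N$ we have $\|h_N\|_{L^2(p)}\le2$, so $\int_{-L}^Lh_N^2\le4e^N/p_0$. Thus $h_N^2\le4e^N/p_0$ on a subset of $[-L,L]$ of measure at least $2L-1\ge L$. The Turán–Nazarov inequality on $[-|x|,|x|]$, with $2N$ exponentials, gives
$$\log|h_N(x)|\le2N\log(C|x|/L)\qquad\text{for }|x|>L,\tag{12}$$
where $C$ depends only on $\beta$.

We apply (6) at $\zeta=z/\Lambda$, for nonreal $z$ in a fixed bounded set. All $o(1)$ terms below are uniform on that set. First, $\Omega|\operatorname{Im}\zeta|=o(1)$. For $|x|\ge1$,
$$\Pi_\zeta(x)\le(1+o(1))\frac{|\operatorname{Im}z|}{\pi\Lambda x^2}.$$
By (12), the region $|x|>L$ contributes at most $CN|\operatorname{Im}z|/(L\Lambda)$ to the integral in (6). This is $o(1)$ if $\beta=1$, and $C|\operatorname{Im}z|$ if $\beta>1$.

For $|x|\le L$, we use
$$\log|h_N(x)|\le\tfrac12|x|^\beta+\tfrac12\log\big(1+h_N(x)^2e^{-|x|^\beta}\big).$$
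Since $\Pi_\zeta$ concentrates at the origin, the first term contributes $o(1)$ on $[-1,1]$. On the rest of $[-L,L]$, it contributes at most
$$(1+o(1))\frac{|\operatorname{Im}z|}{\pi\Lambda}\int_1^Lx^{\beta-2}\,dx.$$
This is $|\operatorname{Im}z|+o(1)$ if $\beta=1$, and at most $C|\operatorname{Im}z|$ if $\beta>1$.

For the second term, note that $h_N^2\le2+2(h_N-\operatorname{sign})^2$ and $\Pi_\zeta\le\Lambda/(\pi|\operatorname{Im}z|)$. Jensen's inequality and (11) bound its contribution by
$$\tfrac12\log\Big(3+\frac{2Q}{\pi p_0|\operatorname{Im}z|}\Big).$$
Altogether, the rescaled functions $H_N(z)=h_N(z/\Lambda)$ satisfy
$$|H_N(z)|\le\Big(3+\frac{2Q}{\pi p_0|\operatorname{Im}z|}\Big)^{1/2}e^{\tau|\operatorname{Im}z|+o(1)},$$
with $\tau$ as claimed.

The function $|\operatorname{Im}z|^{-1/2}$ has bounded area integrals over unit discs. By the mean value inequality, the $H_N$ are therefore locally uniformly bounded, and $\limsup_N|H_N(z)|\le C_Qe^{\tau|\operatorname{Im}z|}$ for every $z$. Montel's theorem gives a subsequence converging to an entire $H$ with the same bound. Fatou's lemma and Lemma 4 yield
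$$Q\ge\liminf_N\int\big(H_N(x)-\operatorname{sign}x\big)^2p(x/\Lambda)\,dx\ge p_0\int|H-\operatorname{sign}|^2\ge\frac{4p_0}{\pi\tau}.$$

**Upper bound.** We show that any function orthogonal to $\widehat V$ is almost orthogonal to all frequencies up to a constant multiple of $\Lambda$.

*Step 1: pairs of features.* Choose a nondegenerate compact rectangle $I_1\times I_2$ inside the open set $\{(w,b):v>\eta_*\}$, with $|I_2|<\pi/2$. By Lemma 1, w.h.p. every sampled feature in the rectangle is retained, and there are at least $cN$ of them. Sort these features by frequency and group them into disjoint consecutive pairs. Given their frequencies, their phases are independent and uniform on $I_2$.

Fix two distinct interior points $\gamma_1,\gamma_2$ of $I_2$. W.h.p., for each $\gamma\in\{\gamma_1,\gamma_2\}$, at least $K=\lfloor cN\rfloor$ pairs have phases on opposite sides of $\gamma$. We work on these events.

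*Step 2: zeros.* Let $g\in L^2(p)$ be any real unit vector orthogonal to $\widehat V$. Define
$$G(z)=\mathbb E[g(X)e^{izX}],\qquad G_\gamma(z)=\frac{e^{2i\gamma}G(z)^2-e^{-2i\gamma}G(-z)^2}{2i}.$$
These functions are entire if $\beta>1$, and analytic on $|\operatorname{Im}z|<1/2$ if $\beta=1$. By the Cauchy–Schwarz inequality,
$$|G_\gamma(z)|\le\mathbb Ee^{2|\operatorname{Im}z||X|}.\tag{13}$$
For real $w$, we have $G_\gamma(w)=\operatorname{Im}(e^{2i\gamma}G(w)^2)$.

At a retained feature $(w,b)$, orthogonality says that $\operatorname{Re}(e^{ib}G(w))=0$. Hence $G(w)^2=-|G(w)|^2e^{-2ib}$, and
$$G_\gamma(w)=|G(w)|^2\sin\big(2(b-\gamma)\big).$$
If the phases of a pair lie on opposite sides of $\gamma$, then $G_\gamma$ has a zero in the closed interval between its two frequencies. These intervals are almost surely disjoint. So each of $G_{\gamma_1}$ and $G_{\gamma_2}$ has $K$ distinct zeros in $I_1$. For a given $\gamma$, call them $z_1,\dots,z_K$.

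*Step 3: smallness.* Suppose $\beta=1$. Fix $\theta\in(0,1)$ and put $T=\theta^2\Lambda$. By (13), $G_\gamma$ is bounded on the strip $|\operatorname{Im}z|<\theta/2$. The function $\tanh(\pi(z-z_l)/(2\theta))$ maps this strip conformally onto the unit disc and sends $z_l$ to $0$. We apply the Schwarz lemma once for each zero and use $\tanh a\le\exp(-e^{-2a})$ for $a\ge0$. For real $|w|\le T$, this gives
$$|G_\gamma(w)|\le C\prod_{l=1}^K\tanh\frac{\pi|w-z_l|}{2\theta}\le C\exp\big(-cKe^{-\pi T/\theta}\big)\le C\exp(-cN^{1-\theta}).$$

Suppose instead that $\beta>1$, and put $T=\theta\Lambda$. By (13) and Young's inequality, $|G_\gamma(z)|\le C\exp(C|z|^{\beta/(\beta-1)})$. For large $N$ we have $I_1\subset[-T,T]$. Apply the maximum principle to $G_\gamma(z)/\prod_l(z-z_l)$ on $|z|\le7T$. For $|w|\le T$,
$$|G_\gamma(w)|\le C\,3^{-K}\exp\big(C(7\theta)^{\beta/(\beta-1)}N\big)\le Ce^{-cN},$$
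provided $\theta$ is a sufficiently small constant.

Since $0<|\gamma_1-\gamma_2|<\pi/2$, we have $|G(w)|^2\le C(|G_{\gamma_1}(w)|+|G_{\gamma_2}(w)|)$ for real $w$. In both cases, therefore, $|G|\le N^{-2}$ on $[-T,T]$ for large $N$, uniformly in $g$.

*Step 4: approximation.* We also have $|\operatorname{Im}G(w)|\le|w|(\mathbb EX^2)^{1/2}$. Splitting the following integral at $w=1/N$ gives
$$\big|\mathbb E[g(X)\sigma_T(X)]\big|=\frac2\pi\Big|\int_0^T\frac{\operatorname{Im}G(w)}w\,dw\Big|\le\frac CN+\frac{\log(NT)}{N^2}=O(1/N).$$
Taking the supremum over $g$ shows that $\sigma_T$ is within $O(1/N)$ of $\widehat V$ in $L^2(p)$. By Lemma 4 and $p\le p_0$,
$$\sqrt{\mathcal E_N}\le\sqrt{\frac{4p_0}{\pi T}}+O(1/N).$$
For $\beta>1$, this is the claimed bound. For $\beta=1$, it gives $\mathcal E_N\le(2+o(1))/(\theta^2\log N)$ w.h.p., and $\theta<1$ was arbitrary. ∎

### A.6 Proof of Corollary 2

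The case $\rho>5/4$ is Theorem 3. If $\rho<5/4$, then w.h.p. all features are retained, so it suffices to treat plain random features.

Let $f$ be the continuous, odd, piecewise linear function that rises from $0$ to $1$ on $[0,N^{-1/2}]$, equals $1$ up to $\sqrt N$, and falls to $0$ at $\sqrt N+1$, vanishing thereafter. Then
$$\mathbb E(f(X)-Y)^2=O(N^{-1/2}),\qquad\int(f^2+f'^2)=O(\sqrt N).$$
Put $\widetilde f(w)=\int f(x)e^{-iwx}dx$ and $a(w,b)=(1+w^2)\operatorname{Re}(\widetilde f(w)e^{-ib})$. Fourier inversion and Plancherel's identity give
$$\mathbb E_{P_0}[a(\omega)\phi(x,\omega)]=f(x),\qquad\mathbb E_{P_0}a^2=\int(f^2+f'^2).$$
The function $\frac1N\sum_ja(\omega^j)\phi(\cdot,\omega^j)$ therefore has expected squared $L^2(P_X)$ distance at most $\mathbb E_{P_0}a^2/N=O(N^{-1/2})$ from $f$. Markov's inequality completes the proof. ∎

## B Technical lemmas

### B.1 Proof of Lemma 3

Normalize a nonzero $h$ so that $\int|h|p=1$. Since $\log^+p\le p$, the hypothesis gives $\int|\log p(x)|/(1+x^2)\,dx<\infty$. Write $\log|h|=\log(|h|p)-\log p$ in (6) and apply Jensen's inequality to the first term:
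$$\log|h(z)|\le\Omega|\operatorname{Im}z|+\log\frac1{\pi|\operatorname{Im}z|}+\int\Pi_z(x)|\log p(x)|\,dx.$$

Average this inequality over the unit disc centered at $z_0$, where $|z_0|\le r$. By subharmonicity, the average of the left side is at least $\log|h(z_0)|$. The first two terms on the right have averages bounded in terms of $\Omega$ and $r$.

For the third term, the area integral of $\Pi_z(x)$ over the disc is at most $C_r/(1+x^2)$. Indeed, the integral of $\Pi_z(x)$ over each horizontal line is $1$, which handles $|x|\le2(r+1)$. For larger $|x|$, we have the pointwise bound $\Pi_z(x)\le C_r/x^2$. Fubini's theorem now bounds $\log|h(z_0)|$ by a constant depending only on $p$, $\Omega$ and $r$. ∎

### B.2 Proof of Lemma 4

For $x\ne0$,
$$\operatorname{sign}x-\sigma_\tau(x)=\frac2\pi\int_\tau^\infty\frac{\sin(wx)}w\,dw.$$
This is the inverse Fourier transform in $L^2(\mathbb R)$ of $\frac2{iw}\mathbf 1\{|w|>\tau\}$. By Plancherel's identity, its squared norm is
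$$\frac1{2\pi}\int_{|w|>\tau}\frac4{w^2}\,dw=\frac4{\pi\tau}.$$

For the second claim, we may assume $H-\operatorname{sign}\in L^2(\mathbb R)$. Then $H-\sigma_\tau$ is square integrable and entire of exponential type at most $\tau$. By the Paley–Wiener theorem, its Fourier transform is supported in $[-\tau,\tau]$. It is therefore orthogonal to $\operatorname{sign}-\sigma_\tau$, and the claim follows from the Pythagorean theorem. ∎
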